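\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf The sure screening boundary for one round of gradient communication in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable screening in ultrahigh dimensional generalized linear models when $N$ observations are divided among machines holding $n\asymp N^{\nu}$ each, and every machine reports a single gradient, evaluated at a Lasso pilot.
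Let the smallest signal, the model size and the logarithm of the dimension have orders $N^{-\tau_1}$, $N^{\tau_2}$ and $N^{\alpha}$, where $\tau_2+\alpha<\nu<1$.
We construct a method, based on the cumulants of the reported gradients, that selects the true model with probability tending to one whenever
\[
2\tau_1+\alpha<\min_{s=1,2,\ldots}\{\max(1,s\nu)-(s-1)(\tau_2+\alpha)\}.
\]
Under the reverse strict inequality, no rule based on these messages has the sure screening property over the model class.
For bounded model size and polynomial dimension, the method reaches the full-sample range $\tau_1<1/2$ for every $\nu>0$.
By contrast, rules that only average the gradients require $\nu\ge\tau_1+\tau_2/2+\alpha$.
These results correct and sharpen the main theorem of Diao, Qu, Li and Sun without additional communication.

\noindent{\bf KEY WORDS:} Cumulants; Distributed learning; Generalized linear models; Minimax lower bound; Variable screening.
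\end{abstract}

\section{Introduction}

Variable screening reduces a very large collection of covariates to a short list that should contain all the active ones.
\cite{fan2008} and \cite{fan2010} ranked covariates by their marginal effects.
\cite{xu2014} took joint effects into account through a sparsity-restricted likelihood.
For data stored on many machines, \cite{li2020} showed how to aggregate marginal statistics.
Joint effects are harder to aggregate, because they depend on a Hessian matrix that is too large to transmit.

\cite{diao2024} proposed a joint screening method that communicates only once.
The first machine broadcasts a Lasso pilot and collects one gradient from each machine.
It then minimizes the surrogate likelihood of \cite{wang2017} and \cite{jordan2019} under an $\ell_0$ constraint.
With the exponents defined in the abstract, their main result (Theorem 3) asserts sure screening if
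\begin{equation}\label{old}
2\tau_1+2\tau_2+\alpha<1\qquad\text{and}\qquad \nu\ge \tfrac23\tau_1+2\tau_2+\alpha .
\end{equation}

Other guarantees for a single round also tie the local sample size to the signal strength.
The error bounds of \cite{lee2017}, \cite{wang2017}, \cite{battey2018} and \cite{jordan2019} contain a term of order $1/n$, up to factors involving the sparsity and the log-dimension.
They therefore certify a signal of size $N^{-\tau_1}$ only if $\nu>\tau_1$.
For linear models, \cite{lan2024} established sure screening by distributed best subset selection, and verified their condition for a local Lasso start when $n^2\gtrsim N\ln p$, where $p$ is the dimension.
The voting methods of \cite{fonseca2023} and \cite{chang2026} pursue the different goal of shortening the messages.
In low dimensions, the term $1/n$ has been reduced to $n^{-3/2}$ \citep{zhang2013} and to $n^{-2}$ \citep{wang2022}.
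It can also be removed by further rounds \citep{wang2017,fan2023}.

In this article, we determine what the messages of \cite{diao2024} can achieve.
Assuming $\nu>\tau_2+\alpha$, we show that the true model can be recovered exactly if, for some integer $r\ge1$,
\begin{equation}\label{new}
2\tau_1+\alpha+(r-1)(\tau_2+\alpha)<1\qquad\text{and}\qquad \nu>\frac{2\tau_1+r\tau_2}{r+1}+\alpha .
\end{equation}
A matching lower bound shows that even sure screening is impossible outside the closure of this region.
We also show that averaging the gradients loses essential information, and that the estimator of \cite{diao2024} can fail under \eqref{old}.
A new estimator is therefore needed.

Our method rests on the fact that the true parameter is a stationary point of the cumulant generating function of the score at the pilot, whatever the covariate distribution.
Cumulants are additive, so those of every order can be estimated from the reported gradients.

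Several ingredients come from earlier work.
Exponential losses of this type occur in exponential tilting \citep{kitamura1997} and interaction screening \citep{vuffray2016}.
Variation between machines was used to estimate second-order quantities by \cite{yu2022}, \cite{yin2022} and \cite{chang2023}.
Our cumulant estimator uses the formula of \cite{good1975}, and the thresholding step follows \cite{blumensath2008} and \cite{ndaoud2020}.
Evaluating multilinear terms on independent samples is a standard device for bias reduction \citep[e.g.,][]{robins2008}, as is moment matching for lower bounds \citep{wu2020}.
To our knowledge, the use of gradient cumulants of all orders and the boundary \eqref{new} are new.

Section~\ref{method} describes the method.
Section~\ref{ssp} states its screening property and the lower bounds.
Section~\ref{num} compares the resulting exponents, and Section~\ref{con} concludes.
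Proofs are collected in the Appendix.

\section{Methodology}\label{method}
\subsection{Generalized Linear Models}

Given $\X\in\mathbb R^p$, let the response $y$ have density
\[
f(y;\theta)=\exp\{\theta y-b(\theta)+c(y)\},\qquad \theta=\X^\top\be^*,
\]
where the family is fixed and known.
Write $S^*=\{l:\beta_l^*\neq0\}$ and $q=\mathrm{card}(S^*)$, and let $k\ge q$ be a prespecified screening size.
There are $N=mn$ independent copies of $(\X,y)$.
Machine $i\in\{1,\ldots,m\}$ stores $\mathcal T_i=\{(\X_{ij},y_{ij})\}_{j=1}^n$.
The local and global losses are
\[
\cL_i(\be)=\frac1n\sum_{j=1}^n\{b(\X_{ij}^\top\be)-y_{ij}\X_{ij}^\top\be\},\qquad \cL(\be)=\frac1m\sum_{i=1}^m\cL_i(\be).
\]
Let $\cL_0$ be the corresponding average over the first $n_0=\lfloor n/2\rfloor$ observations of machine 1.
The pilot is
\begin{equation}\label{lasso}
\tb\in\arg\min_{\be}\ \cL_0(\be)+\lambda\|\be\|_1 .
\end{equation}
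Machine 1 broadcasts $\tb$ and receives $\nabla\cL_2(\tb),\ldots,\nabla\cL_m(\tb)$.
\cite{diao2024} take $n_0=n$ and select the support of
\begin{equation}\label{dvs}
\arg\min_{\|\be\|_0\le k}\ \cL_1(\be)-\langle\be,\nabla\cL_1(\tb)-\nabla\cL(\tb)\rangle .
\end{equation}

\subsection{Distributed variable screening method}

Condition on the pilot.
Put $\Delta=\be^*-\tb$ and define the score $z=\X\{y-b'(\X^\top\tb)\}$.
Machine 1 can compute $n-n_0$ independent copies of $z$ from its unused data.
Each message $-n\nabla\cL_i(\tb)$, $i\ge2$, is a sum of $n$ further copies.

With $\theta^*=\X^\top\be^*$ and $\tilde\theta=\X^\top\tb$, direct substitution gives
\begin{equation}\label{tilt}
f(y;\theta^*)\exp(-\Delta^\top z)=f(y;\tilde\theta)\exp(-D),\qquad
D=b(\theta^*)-b(\tilde\theta)-b'(\tilde\theta)(\theta^*-\tilde\theta)\ge0 .
\end{equation}
Hence $\E\{z\exp(-\Delta^\top z)\mid\X\}=0$.
Define the vector $\kappa_s(u_1,\ldots,u_{s-1})\in\mathbb R^p$ by requiring its inner product with any $v$ to be the joint cumulant of $v^\top z,u_1^\top z,\ldots,u_{s-1}^\top z$.
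Thus $\kappa_1=\E z$ and $\kappa_2(u)=\mathrm{Cov}(z)u$.
Expanding the identity to order $R$ leads to the equation
\begin{equation}\label{ee}
\kappa_2(\Delta)\approx\kappa_1+\sum_{s=3}^R\frac{(-1)^{s-1}}{(s-1)!}\kappa_s(\Delta,\ldots,\Delta),
\end{equation}
whose error is bounded in Lemma~\ref{pop}.

We estimate each $\kappa_s$ from the more accurate of the two available sources.
\begin{itemize}
\item If $n^s\le N$, a \emph{unit} is a message $-n\nabla\cL_i(\tb)$ with $i\ge2$. Set $n_s=n$ and $G_s=\lfloor m/\ln^3N\rfloor$.
\item If $n^s>N$, a unit is the score of an unused observation of machine 1. Set $n_s=1$ and $G_s=\lfloor n/\ln^3N\rfloor$.
\end{itemize}
A \emph{batch} consists of $sG_s$ units $U_{gj}$, where $g\le G_s$ and $j\le s$.
With $\mathrm i=\sqrt{-1}$, define
\begin{equation}\label{good}
W_g=\sum_{j=1}^s e^{2\pi\mathrm i j/s}U_{gj},\qquad
\widehat\kappa_s(u_1,\ldots,u_{s-1})=\frac{1}{sn_sG_s}\sum_{g=1}^{G_s}\mathrm{Re}\Big\{W_g\prod_{j=1}^{s-1}u_j^\top W_g\Big\}.
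\end{equation}

Algorithm~\ref{alg} solves \eqref{ee} by iterative hard thresholding.
It evaluates the nonlinear terms at independent preliminary estimates, so that their noise does not create a bias.
The map $\mathbb H_\zeta(x)=x\I(|x|>\zeta)$ acts coordinatewise.
We set
\begin{equation}\label{tune}
\begin{gathered}
N_e=\min_{s\ge1}\frac{\max(N,n^s)}{(k\ln p)^{s-1}},\qquad \Lambda=\exp\{(\ln N)^{3/4}\},\qquad J=\lceil\ln^2N\rceil,\\
\lambda=\Lambda^2\sqrt{\ln p/n},\qquad \zeta=\exp\{(\ln N)^{4/5}\}\sqrt{\ln p/N_e}.
\end{gathered}
\end{equation}
Here $s$ ranges over the positive integers, and $N_e$ acts as an effective sample size.
Both exponential factors are $N^{o(1)}$.

\begin{algorithm}[ht]
\caption{Cumulant-based distributed screening}\label{alg}
\KwIn{$k$, an integer $R\ge3$ and a constant $\vartheta>0$.}

\textbf{Step 1:} Machine 1 computes $\tb$ by \eqref{lasso} and broadcasts it.

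\textbf{Step 2:} Machine $i$ returns $\nabla\cL_i(\tb)$, for $i=2,\ldots,m$.

\textbf{Step 3:} Machine 1 computes $\hb=\textsc{Refine}(R)$. The call $\textsc{Refine}(0)$ returns $\tb$. For $h\ge1$, the call $\textsc{Refine}(h)$ performs (a)--(c). Every evaluation of any $\widehat\kappa_s$, in any call, uses a new batch.

\quad(a) Call $\textsc{Refine}(h-1)$ a total of $R-1$ times. Subtract $\tb$ from the outputs to obtain $u_1,\ldots,u_{R-1}$.

\quad(b) Form $\widehat c=\widehat\kappa_1+\sum_{s=3}^R(-1)^{s-1}\widehat\kappa_s(u_1,\ldots,u_{s-1})/(s-1)!$.

\quad(c) Return $\be^{(J)}$, where $\be^{(0)}=\tb$ and
\[
\be^{(t+1)}=\mathbb H_\zeta\big[\be^{(t)}-\vartheta^{-1}\{\widehat\kappa_2(\be^{(t)}-\tb)-\widehat c\,\}\big].
\]

\KwOut{The support $\widehat S_{[k]}$ of $\hb$, cut to the $k$ largest absolute entries if necessary.}
\end{algorithm}

For fixed $R$, the algorithm uses $O(\ln^2N)$ batches.
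These contain $o(m)$ messages and $o(n)$ scores in total, so disjoint batches can be assigned in advance when $N$ is large.
Step 3 takes $O\{p(m+n)\}$ arithmetic operations and involves no communication.

\section{Sure screening property}\label{ssp}

We write $\|Y\|_{\psi_2}=\inf\{t>0:\E\exp(|Y|^2/t^2)\le2\}$, and $a_N\asymp b_N$ if $a_N/b_N$ is bounded away from zero and infinity.
The model may change with $N$, but the constants in the following conditions do not.

\begin{enumerate}[label=(C\arabic*)]
\item $p\ge N$, $\ln p=O(N^\alpha)$ and $n\asymp N^\nu$, where $\alpha>0$ and $\nu<1$.
\item $\min_{l\in S^*}|\beta_l^*|\ge w_1N^{-\tau_1}$ and $1\le q\le k\le w_2N^{\tau_2}$, where $w_1,w_2,\tau_1>0$, $\tau_2\ge0$ and $\tau_2+\alpha<\nu$.
\item $\|\be^*\|_2\le c_1$, and every unit vector $v$ satisfies $\|v^\top\X\|_{\psi_2}\le c_1$ and $\E(v^\top\X)^2\ge1/c_1$.
\item The natural parameter space is $\mathbb R$, and $0<b''(\theta)\le c_2\exp(c_2|\theta|)$.
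\end{enumerate}

Conditions (C1) and (C2) use the scaling of \cite{diao2024}.
The inequality $\tau_2+\alpha<\nu$ ensures that $k\ln p=o(n)$, so that the pilot is consistent.
Condition (C3) is a standard random design assumption, and it replaces their assumptions of bounded covariates and restricted sample eigenvalues.
It allows unbounded covariates and linear predictors, but it also bounds the largest eigenvalue of $\E\X\X^\top$.
Neither set of design assumptions therefore contains the other.
We need no irrepresentable condition and no sparsity of the inverse Hessian.
Condition (C4) covers linear regression with known variance, logistic regression and Poisson regression.

Define
\[
\phi_s=\max(1,s\nu)-(s-1)(\tau_2+\alpha),\qquad \phi=\min_{s\ge1}\phi_s .
\]
The minimum is attained at $s=\lfloor1/\nu\rfloor$ or at $s=\lfloor1/\nu\rfloor+1$.

\begin{theorem}\label{upper}
Assume (C1)--(C4). Run Algorithm~\ref{alg} with the choices \eqref{tune}, a fixed integer $R>2/(\nu-\tau_2-\alpha)$ and a sufficiently large constant $\vartheta$.
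If $2\tau_1+\alpha<\phi$, then
\[
\Pr(\widehat S_{[k]}=S^*)\to1\quad\text{as }N\to\infty .
\]
Moreover, $\|\hb-\be^*\|_\infty\le N^{-\phi/2+o(1)}$ with probability tending to one.
\end{theorem}

The condition $2\tau_1+\alpha<\phi$ holds exactly when \eqref{new} holds for some $r$.
Indeed, the first inequality in \eqref{new} gives $2\tau_1+\alpha<\phi_s$ for $s\le r$, and the second gives it for $s>r$.
For the converse, take $r=\lfloor1/\nu\rfloor$.

If $k$ is bounded and $p$ is polynomial in $N$, we may take $\tau_2=0$ and $\alpha$ arbitrarily small.
Theorem~\ref{upper} then covers every $\tau_1<1/2$ with $m\asymp N^{1-\nu}$ machines, for any $\nu\in(0,1)$.

We next show that the condition is sharp.
A \emph{gradient rule} is any set $\widehat S$ computed, possibly with randomization, from $\mathcal T_1$ and $\nabla\cL_2(\tb),\ldots,\nabla\cL_m(\tb)$.
It is an \emph{averaging rule} if it uses only $\mathcal T_1$ and $\nabla\cL(\tb)$.
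The estimator \eqref{dvs} is an averaging rule, as is any other constrained or penalized minimizer of the same surrogate likelihood.

\begin{theorem}\label{lower}
Let $y\in\{0,1\}$ and $b(\theta)=\ln(2+e^\theta)$, which is logistic regression with a known offset.
Fix $\tau_1,\alpha>0$, $\tau_2\ge0$ and $\nu\in(\tau_2+\alpha,1)$, and let $p=\lceil\exp(N^\alpha)\rceil$ and $n\asymp N^\nu$.
Let the pilot be \eqref{lasso} with any $n_0\in[n/3,n]$ and any $\lambda\ge A\sqrt{\ln p/n}$, where $A$ is a sufficiently large absolute constant.
Suppose that $\mathrm{card}(\widehat S)\le\sqrt p$ and that either
\begin{enumerate}[label=(\roman*)]
\item $\widehat S$ is a gradient rule and $2\tau_1+\alpha>\phi$, or
\item $\widehat S$ is an averaging rule and $\nu<\tau_1+\tau_2/2+\alpha$.
\end{enumerate}
Then there is a sequence of models satisfying (C1)--(C4), with constants not depending on the rule, along which $\Pr(S^*\subset\widehat S)\to0$.
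\end{theorem}

Exact selection and sure screening thus have the same boundary, even when $\sqrt p$ variables may be retained.

To compare with \cite{diao2024}, suppose that \eqref{old} holds with $\tau_2>0$, as they assume.
Then $\phi_1>2\tau_1+\alpha$, and for $s\ge3$,
\[
\phi_s\ge s\nu-(s-1)(\tau_2+\alpha)\ge \tfrac23 s\tau_1+(s+1)\tau_2+\alpha>2\tau_1+\alpha .
\]
The remaining requirement, at $s=2$, is $2\tau_1+\tau_2+2\alpha<\max(1,2\nu)$.
It follows from \eqref{old} when $\alpha\le\tau_2$.
When it is strictly reversed, Theorem~\ref{lower} excludes every gradient rule.
Under (C1)--(C4), Theorem~\ref{upper} therefore contains all of the attainable part of \eqref{old}, apart from boundary cases.

The next example shows that Theorem 3 of \cite{diao2024} also needs correction under its own design assumptions.
Its proof treats the largest eigenvalues of the unnormalized global and local Gram matrices as constants, whereas they are at least of orders $N$ and $n$.

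\begin{proposition}\label{counter}
Let $y=\X^\top\be^*+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\X$ and the entries of $\X$ are independent uniform signs.
Take $p=N=n^4$, $k=3$ and $\be^*=(n^{-1/2},N^{-0.3},0,\ldots,0)^\top$.
Use $n_0=n$ and $\lambda=A\sqrt{\ln p/n}$ with a large constant $A$.
Then \eqref{old} holds with $\tau_1=0.3$ and $\tau_2=\alpha=0.01$, and the design conditions of \cite{diao2024} hold with probability tending to one.
However, the support of \eqref{dvs} contains $S^*$ with probability tending to zero.
\end{proposition}

In this example $\phi=0.94>0.61=2\tau_1+\alpha$, so Algorithm~\ref{alg} recovers $S^*$.

\section{Numerical Comparison}\label{num}

Table~\ref{tab} lists the local sample size exponent $\nu$ required in four settings.
The entries are evaluations of the formulas above, not simulation results.
In the first row, averaging rules allow at most about $N^{0.685}$ machines, while Algorithm~\ref{alg} allows $N^{0.95}$.
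The last row violates the first inequality in \eqref{old} for every $\nu$.

\begin{table}[ht]
\centering
\caption{Thresholds for $\nu$, where $n\asymp N^\nu$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$(\tau_1,\tau_2,\alpha)$ & Stated in \eqref{old} & Necessary for averaging & Exact boundary\\
\midrule
$(0.30,0.01,0.01)$ & 0.230 & 0.315 & 0.048\\
$(0.45,0.01,0.01)$ & 0.330 & 0.465 & 0.168\\
$(0.30,0.10,0.05)$ & 0.450 & 0.400 & 0.275\\
$(0.35,0.20,0.02)$ & not covered & 0.470 & 0.387\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{con}

We have identified the sure screening boundary for one round of gradients at a Lasso pilot, at the level of polynomial exponents, throughout the range $\tau_2+\alpha<\nu<1$.
The individual gradients contain much more information than their average, and their cumulants are enough to reach the boundary.

The result has limits.
The lower bound is a worst-case statement for this protocol, so particular families or different messages may permit more.
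The method uses identical distributions across machines and a correctly specified family.
Its sample splitting and tuning were chosen for the asymptotic proof and would need refinement in practice.
The case $2\tau_1+\alpha=\phi$ remains open.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Throughout, $N$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences.
A quantity is \emph{negligible} if it is $O(N^{-K})$ for every fixed $K$.
We write $a_N\prec b_N$ if $a_N\le\Lambda^Cb_N$.
We use the standard bounds $\Pr(|Y|>t)\le2\exp(-t^2/\|Y\|_{\psi_2}^2)$ and, for independent $Y_j$,
\begin{equation}\label{sg}
\Big\|\sum_j(Y_j-\E Y_j)\Big\|_{\psi_2}^2\le C\sum_j\|Y_j\|_{\psi_2}^2 ;
\end{equation}
see \citet[Sections 2.5 and 2.6]{vershynin2018}.

Put $\varrho=\Lambda^3\sqrt{k\ln p/n}$.
Since $k\ln p<n$, the minimum defining $N_e$ is attained at a bounded $s$, and hence $N_e\ge cN^\phi$.
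Also $\phi>\nu$, because $\phi_1=1$ and $\phi_s\ge\nu+(s-1)(\nu-\tau_2-\alpha)$.
Therefore
\begin{equation}\label{rates}
\varrho\le N^{-c},\qquad \varrho^R\le N^{-1},\qquad nN^c\le N_e\le N .
\end{equation}

The proof of Theorem~\ref{upper} uses four lemmas, all stated under its assumptions.

\begin{lemma}\label{tail}
Let $\be,\be'$ be deterministic with Euclidean norms at most $c_1+1$.
Suppose that $y$ given $\X$ has density $f(\cdot;\X^\top\be)$, and put $\epsilon=y-b'(\X^\top\be')$.
Then, uniformly in $\be$ and $\be'$, each moment of $\epsilon$ is bounded and $\Pr(|\epsilon|>\Lambda)$ is negligible.
\end{lemma}

\begin{proof}
Write $\theta=\X^\top\be$ and $\theta'=\X^\top\be'$.
For $|t|\le1$, Condition (C4) gives
\[
\ln\E[e^{t\{y-b'(\theta)\}}\mid\X]=b(\theta+t)-b(\theta)-tb'(\theta)\le \tfrac12t^2c_2e^{c_2(|\theta|+1)} .
\]
Let $B=C\exp\{C(|\theta|+|\theta'|)\}$ with $C$ large, so that also $|b'(\theta)-b'(\theta')|\le B$.
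Taking $t=\pm1/B$ yields $\E(e^{|\epsilon|/B}\mid\X)\le C$.
By (C3), $\theta$ and $\theta'$ have bounded $\psi_2$ norms.
Thus each moment of $B$, and hence of $\epsilon$, is bounded.
Finally,
\[
\Pr(|\epsilon|>\Lambda)\le\Pr(B>\Lambda^{1/2})+Ce^{-\Lambda^{1/2}}\le C\exp\{-c(\ln N)^{3/2}\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{pilot}
$\Pr(\|\Delta\|_2\le\varrho)\to1$.
\end{lemma}

\begin{proof}
We follow the restricted convexity argument of \cite{negahban2012}.
Truncate the residuals at $\Lambda$, using Lemma~\ref{tail} with $\be=\be'=\be^*$.
This alters the sample with negligible probability, and it changes the mean of each gradient coordinate by a negligible amount.
By \eqref{sg} and a union bound,
$\|\nabla\cL_0(\be^*)\|_\infty\le C\Lambda\sqrt{\ln p/n}\le\lambda/2$ with probability tending to one.

For a unit vector $v$, let $g_v(\X)=\min\{(v^\top\X)^2,K^2\}\I(|\theta^*|\le K)$.
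By (C3) and the Cauchy--Schwarz inequality, there is a constant $K$ such that $\E g_v\ge1/(2c_1)$ for all $v$.
The function $g_v$ is $2K$-Lipschitz in $v^\top\X$.
Symmetrization and contraction, with independent signs $\varepsilon_j$, give
\[
\E\sup_{\|v\|_2=1,\ \|v\|_1\le4\sqrt q}\Big|\frac1{n_0}\sum_{j\le n_0}g_v(\X_{1j})-\E g_v\Big|
\le C\sqrt q\,\E\Big\|\frac1{n_0}\sum_{j\le n_0}\varepsilon_j\X_{1j}\Big\|_\infty\le C\sqrt{\frac{q\ln p}{n}}\to0 .
\]
For $|\theta|\le K$ we have $b(\theta+t)-b(\theta)-tb'(\theta)\ge c\min(t^2,K^2)$.
Hence, with probability tending to one,
\[
\mathcal D(w):=\cL_0(\be^*+w)-\cL_0(\be^*)-w^\top\nabla\cL_0(\be^*)\ge c\|w\|_2^2
\]
for all $w$ with $\|w\|_2\le1$ and $\|w\|_1\le4\sqrt q\|w\|_2$.

Take $w=-\Delta/\max(1,\|\Delta\|_2)$.
By convexity, the objective in \eqref{lasso} is no larger at $\be^*+w$ than at $\be^*$.
Thus $0\le\mathcal D(w)\le(\lambda/2)(3\|w_{S^*}\|_1-\|w_{(S^*)^c}\|_1)$.
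This implies first that $\|w\|_1\le4\sqrt q\|w\|_2$, and then that $\|w\|_2\le C\lambda\sqrt q\le\varrho<1$.
In particular, $w=-\Delta$.
\end{proof}

Until the end of the proof of Theorem~\ref{upper}, we condition on the pilot sample and assume $\|\Delta\|_2\le\varrho$.
All bounds are uniform over such pilots.
Let $\epsilon=y-b'(\tilde\theta)$.
By Lemma~\ref{tail}, replacing every score $\X\epsilon$ by $\X\epsilon\I(|\epsilon|\le\Lambda)$ changes the output with negligible probability.
We make this replacement, and \emph{from now on $z$ and $\kappa_s$ refer to the truncated score}.
In particular, $\|v^\top z\|_{\psi_2}\le c_1\Lambda\|v\|_2$.

\begin{lemma}\label{pop}
For $s\le R$, $\|\kappa_s(u_1,\ldots,u_{s-1})\|_2\le C\prod_j\|u_j\|_2$.
The eigenvalues of $H=\mathrm{Cov}(z)$ lie in $[c,C]$, and
\begin{equation}\label{stat}
\Big\|\kappa_1+\sum_{s=3}^R\frac{(-1)^{s-1}}{(s-1)!}\kappa_s(\Delta,\ldots,\Delta)-H\Delta\Big\|_2\le CN^{-1}.
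\end{equation}
\end{lemma}

\begin{proof}
Fix a unit vector $v$.
By (C3) and Lemma~\ref{tail}, each moment of $v^\top z$ is bounded.
H\"older's inequality gives the bounds on the cumulants and on the largest eigenvalue.
Also
\[
\mathrm{Var}(v^\top\X\epsilon)\ge\E\{(v^\top\X)^2b''(\theta^*)\}\ge c\,\E g_v\ge c,
\]
and truncation changes this variance by a negligible amount.

For $t\in[0,1]$, define $F(t)=\E(v^\top z\,e^{-t\Delta^\top z})/\E e^{-t\Delta^\top z}$.
Its $j$th derivative is the joint cumulant of $v^\top z$ and $j$ copies of $-\Delta^\top z$ under the law tilted by $e^{-t\Delta^\top z}$.
We have $\|\Delta^\top z\|_{\psi_2}\le c_1\Lambda\varrho\to0$.
Hence the denominator of $F$ is at least $1/2$, and the tilted density has a bounded second moment.
The Cauchy--Schwarz inequality then bounds the tilted moments, so $|F^{(R)}(t)|\le C\varrho^R$.
By Taylor's theorem, the inner product of $v$ with the vector in \eqref{stat} is $F(1)+O(\varrho^R)$.

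Let $\widetilde\E$ denote expectation when $y$ given $\X$ has density $f(\cdot;\tilde\theta)$.
By \eqref{tilt}, the numerator of $F(1)$ is $\widetilde\E\{v^\top\X e^{-D}\epsilon\I(|\epsilon|\le\Lambda)\}$.
Since $\widetilde\E(\epsilon\mid\X)=0$ and $D\ge0$ depends only on $\X$, its absolute value is at most $\widetilde\E\{|v^\top\X||\epsilon|\I(|\epsilon|>\Lambda)\}$.
This is negligible by Lemma~\ref{tail}.
Now \eqref{stat} follows from \eqref{rates}.
\end{proof}

Call a random vector $\xi$ \emph{diffuse} if $\sup_{\|v\|_2=1}\|v^\top\xi\|_{\psi_2}\prec N_e^{-1/2}$.
It need not be centered.
A sum of boundedly many diffuse vectors is diffuse, whatever their dependence.
If $B$ is a random matrix independent of a diffuse $\xi$ and $\|B\|_{\rm op}\le C$, then $B\xi$ is diffuse, as is seen by conditioning on $B$.

\begin{lemma}\label{noise}
Let $s\le R$, and let $(u_1,\ldots,u_{s-1})$ be independent of the batch in \eqref{good}.
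There is a diffuse vector $\xi$, determined by the batch and the $u_j$, such that outside an event of negligible probability,
\[
\widehat\kappa_s(u_1,\ldots,u_{s-1})=\kappa_s(u_1,\ldots,u_{s-1})+\xi\qquad\text{whenever }\max_j\|u_j\|_2\le3\varrho .
\]
\end{lemma}

\begin{proof}
For $s=1$, apply \eqref{sg} and use $N\prec nG_1$.
Let $s\ge2$ and condition on the $u_j$.
If some $\|u_j\|_2$ exceeds $3\varrho$, set $\xi=0$.
Otherwise argue as follows.

The cumulant tensor of order $l$ of $W_g$, taken without complex conjugation, is $n_s\sum_{j=1}^se^{2\pi\mathrm ijl/s}$ times that of $z$.
This factor is zero for $1\le l<s$ and is $sn_s$ for $l=s$.
Thus $W_g$ is centered, and its moment of order $s$ equals its cumulant of order $s$.
It follows that \eqref{good} is unbiased.

By \eqref{sg}, $\|v^\top W_g\|_{\psi_2}\le C\Lambda\sqrt{n_s}\|v\|_2$.
Hence the event $E_g=\{\max_j|u_j^\top W_g|\le\Lambda^2\sqrt{n_s}\varrho\}$ fails with probability at most $C\exp(-c\Lambda^2)$.
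Multiply the $g$th summand in \eqref{good} by $\I(E_g)$, and let $\xi$ be the error of the resulting estimator.
This modification takes effect with negligible probability.
By the Cauchy--Schwarz inequality, it creates a negligible bias in each unit direction $v$.

In direction $v$, each modified summand has $\psi_2$ norm $\prec n_s^{s/2}\varrho^{s-1}$.
By \eqref{sg},
\[
\|v^\top(\xi-\E\xi)\|_{\psi_2}^2\prec\frac{n_s^{s-2}\varrho^{2(s-1)}}{G_s}\prec
\begin{cases}(k\ln p)^{s-1}/N,& n^s\le N,\\ (k\ln p)^{s-1}/n^s,& n^s>N.\end{cases}
\]
In either case the last expression is at most $1/N_e$.
The bounds are uniform in the $u_j$, so $\xi$ is diffuse unconditionally.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We prove the following claim by induction on $h\le R$.

\medskip
\noindent\emph{Claim.} The output of $\textsc{Refine}(h)$ equals $\be^*+d+f$.
Here $d$ is diffuse, is supported on $S^*$, and is determined by the batches used within that call.
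With probability tending to one, $\|f\|_2\le C(\varrho^{h+1}+N^{-1})$.
\medskip

For $h=0$, take $d=0$ and $f=-\Delta$.
Now let $h\ge1$, and write $u_j=\Delta+d_j+f_j$ for the vectors in step (a).
The $R-1$ calls use disjoint batches and are therefore independent.
A union bound and \eqref{rates} show that, with probability tending to one,
$\|d_j\|_2\le\sqrt q\|d_j\|_\infty\prec\sqrt{k\ln p/N_e}$, and so $\|d_j\|_2=o(\varrho)$.
Consequently $\max_j\|u_j\|_2\le3\varrho$ with probability tending to one; for $h=1$, all the $u_j$ are zero.

We first examine $\widehat c$.
For $s\ge3$, multilinearity gives
\[
\kappa_s(u_1,\ldots,u_{s-1})-\kappa_s(\Delta,\ldots,\Delta)=\sum_{j=1}^{s-1}B_{sj}(d_j+f_j),
\]
where $B_{sj}w=\kappa_s(\Delta,\ldots,\Delta,w,u_{j+1},\ldots,u_{s-1})$, with $w$ in position $j$.
Replace $B_{sj}$ by zero if one of $u_{j+1},\ldots,u_{s-1}$ has norm above $3\varrho$.
With probability tending to one, this changes nothing.
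The resulting matrix is independent of $d_j$, and its operator norm is at most $C\varrho$ by Lemma~\ref{pop}.
Thus $B_{sj}d_j$ is diffuse and $\|B_{sj}f_j\|_2\le C\varrho\|f_j\|_2$.
Together with \eqref{stat} and Lemma~\ref{noise}, this yields
\begin{equation}\label{chat}
\widehat c=H\Delta+\bar\xi+\bar f,\qquad \|\bar f\|_2\le C(\varrho^{h+1}+N^{-1})=o(\varrho),
\end{equation}
where $\bar\xi$ is diffuse and the inequality holds with probability tending to one.

We next examine step (c).
Let $\vartheta$ exceed the upper eigenvalue bound in Lemma~\ref{pop}.
Then $M=I-H/\vartheta$ satisfies $\|M\|_{\rm op}\le\gamma$ for a constant $\gamma<1$.
Let $\xi^{(t)}$ be the diffuse vector that Lemma~\ref{noise} assigns to $\widehat\kappa_2(\be^{(t)}-\tb)$.
Let $P_*$ be the coordinate projection onto $S^*$, and define
\[
d^{(0)}=0,\qquad a^{(t)}=Md^{(t)}+\vartheta^{-1}(\bar\xi-\xi^{(t)}),\qquad d^{(t+1)}=P_*a^{(t)} .
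\]
Then $a^{(t)}=\vartheta^{-1}\sum_{i=0}^t(MP_*)^{t-i}(\bar\xi-\xi^{(i)})$.
The matrices are deterministic given the pilot, and their norms decay geometrically.
Hence $a^{(t)}$ and $d^{(t)}$ are diffuse, uniformly in $t$.
By a union bound over $pJ$ coordinates, there is a deterministic $\eta\prec\sqrt{\ln p/N_e}$ such that, with probability tending to one,
\begin{equation}\label{sup}
\max_{t<J}\|a^{(t)}\|_\infty\le\eta,\qquad \max_{t\le J}\|d^{(t)}\|_2\le\sqrt q\,\eta=o(\varrho).
\end{equation}
By \eqref{tune}, $\eta=o(\zeta)$.
Since $2\tau_1+\alpha<\phi$, we also have $\zeta=o(\beta_{\min})$, where $\beta_{\min}=\min_{l\in S^*}|\beta^*_l|$.

Work on the event where \eqref{chat} and \eqref{sup} hold and none of the exceptional events in Lemma~\ref{noise} occurs.
Put $f^{(t)}=\be^{(t)}-\be^*-d^{(t)}$, so that $\|f^{(0)}\|_2\le\varrho$.
If $\|f^{(t)}\|_2\le\varrho$, then $\|\be^{(t)}-\tb\|_2\le3\varrho$, and the update becomes
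\[
\be^{(t+1)}=\mathbb H_\zeta(\be^*+a^{(t)}+w),\qquad w=Mf^{(t)}+\vartheta^{-1}\bar f .
\]
We compare $f^{(t+1)}_l$ with $w_l$ in three cases.
\begin{itemize}
\item Let $l\notin S^*$. Either $f_l^{(t+1)}=0$, or $|w_l|\ge\zeta-\eta$ and $|f_l^{(t+1)}|\le|w_l|+\eta$.
\item Let $l\in S^*$ survive the thresholding. Then $f_l^{(t+1)}=w_l$.
\item Let $l\in S^*$ be set to zero. Then $|w_l|\ge\beta_{\min}-\eta-\zeta$ and $|f_l^{(t+1)}|=|\beta_l^*+a_l^{(t)}|\le|w_l|+\zeta$.
\end{itemize}
In every case $|f_l^{(t+1)}|\le\{1+o(1)\}|w_l|$, uniformly in $l$ and $t$.
Therefore
\[
\|f^{(t+1)}\|_2\le\frac{1+\gamma}{2}\|f^{(t)}\|_2+C\|\bar f\|_2\le\varrho .
\]
This recursion thus holds for all $t<J$.
Since $\{(1+\gamma)/2\}^J\le N^{-1}$, the claim follows with $d=d^{(J)}$ and $f=f^{(J)}$.

At $h=R$, the claim and \eqref{rates} give $\|f\|_2\le C/N<\zeta$ with probability tending to one.
Every nonzero entry of $\hb$ exceeds $\zeta$ in absolute value, so $\hb$ vanishes outside $S^*$.
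A union bound over the $q\le N$ coordinates of $d$ gives $\|d\|_\infty\prec N_e^{-1/2}$ with probability tending to one.
Hence $\|\hb-\be^*\|_\infty\le N^{-\phi/2+o(1)}=o(\beta_{\min})$, and the support of $\hb$ is $S^*$.
Lemma~\ref{pilot} removes the conditioning on the pilot.
\end{proof}

The proof of Theorem~\ref{lower} uses two further lemmas.
The first constructs two models whose scores have matching moments.
The second shows that sums of such scores are hard to distinguish.

Let $b(\theta)=\ln(2+e^\theta)$, and now put $\epsilon=y-b'(0)=y-1/3$.
Let $\mu_j(\theta)$ be the mean of $\epsilon^j$ under $f(\cdot;\theta)$.
Each $\mu_j$ is Lipschitz, and
\begin{equation}\label{nonzero}
\mu_j(0)=\{2^j+2(-1)^j\}/3^{j+1}\neq0\qquad\text{for }j\neq1 .
\end{equation}
Let $\Pi$ be the following law of $\omega=(\omega_1,\omega_2,\omega_3)$.
The variables $\omega_1\sim U[-1,1]$ and $\omega_3\sim U[1,2]$ are independent, and $\omega_2\sim N(0,\omega_3)$ given both.
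Define
\[
Z=(\omega_1\epsilon,\ \omega_2\epsilon,\ \omega_3\epsilon^2).
\]

\begin{lemma}\label{match}
Fix $s\ge2$, and let $a,\delta>0$ depend on $N$ so that $a\to0$ and $\rho:=\delta/a^{s-1}\to0$.
There is a function $\chi$ with $\|\chi\|_\infty\le C\rho$ and $\int\chi\,d\Pi=0$ such that $Z$ has the same moments of degree at most $s-1$ under the two models
\[
\begin{aligned}
\mathsf M_0:&\quad\omega\sim\Pi,&& y\mid\omega\sim f(\cdot;a\omega_1),\\
\mathsf M_1:&\quad\omega\sim(1+\chi)\Pi,&& y\mid\omega\sim f(\cdot;a\omega_1+\delta\omega_2).
\end{aligned}
\]
\end{lemma}

\begin{proof}
Write $\theta=a\omega_1+\delta\omega_2$.
For a multi-index $\iota\in\{0,1,\ldots\}^3$ with $|\iota|\le s-1$, put $j(\iota)=\iota_1+\iota_2+2\iota_3$ and $F_\iota(\omega)=\omega^\iota\mu_{j(\iota)}(\theta)$.
The required equalities are
\begin{equation}\label{system}
\int\chi F_\iota\,d\Pi=\int\omega^\iota\{\mu_{j(\iota)}(a\omega_1)-\mu_{j(\iota)}(\theta)\}\,d\Pi,\qquad|\iota|\le s-1 .
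\end{equation}
Their right-hand sides are $O(\delta)$, and the equation for $\iota=0$ is $\int\chi\,d\Pi=0$.

The two equations with $j(\iota)=1$ degenerate as $a\to0$, so we transform them.
By \eqref{tilt}, the variable $\epsilon e^{-\theta\epsilon}$ has mean zero under $f(\cdot;\theta)$.
Expanding the exponential gives, as $\theta\to0$,
\[
\Psi(\theta):=\sum_{i=0}^{s-2}\frac{(-\theta)^i}{i!}\mu_{i+1}(\theta)=\frac{(-1)^s\mu_s(0)}{(s-1)!}\,\theta^{s-1}+O(|\theta|^s).
\]
The function $\omega_1\Psi(\theta)$ equals $F_{(1,0,0)}$ plus a linear combination, with bounded coefficients, of the $F_\iota$ with $2\le|\iota|\le s-1$ and $\iota_3=0$.
The same holds for $\omega_2\Psi(\theta)$ and $F_{(0,1,0)}$.
Thus \eqref{system} is equivalent to a system with right-hand sides $O(\rho)$, in which these two functions $F_\iota$ are replaced by $a^{1-s}\omega_1\Psi(\theta)$ and $a^{1-s}\omega_2\Psi(\theta)$.
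Denote the functions in the new system by $\widetilde F_\iota$.

On $\Omega=[-1,1]^2\times[1,2]$, we have $\theta/a\to\omega_1$ uniformly, because $\delta/a\le\rho$.
By \eqref{nonzero}, the two new functions converge uniformly on $\Omega$ to nonzero multiples of $\omega_1^s$ and $\omega_2\omega_1^{s-1}$.
Each of the other functions converges to a nonzero multiple of $\omega^\iota$.
These monomials are distinct.
Hence the Gram matrix $(\int_\Omega\widetilde F_\iota\widetilde F_{\iota'}\,d\Pi)$ converges to a positive definite matrix.
The system therefore has a solution $\chi=\I_\Omega\sum_\iota c_\iota\widetilde F_\iota$ with all $c_\iota=O(\rho)$.
\end{proof}

\begin{lemma}\label{edge}
Fix $s\ge2$, and let $\rho\le N^{-c}$ and $N^c\le L\le N$, with $L$ an integer.
Let $P,Q$ be laws on $\mathbb R^3$, depending on $N$, with the same moments of degree at most $s-1$.
Suppose that their densities are at most $C$ everywhere and at least $c$ on a fixed ball.
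Suppose also that, for every $j\ge0$,
\[
\int\|x\|_2^j\,d(P+Q)\le C_j,\qquad \int\|x\|_2^j\,d|P-Q|\le C_j\rho .
\]
Then there is a set $\mathcal B$, of probability at least $1-N^{-2}$ under both convolution powers $P^{*L}$ and $Q^{*L}$, such that
\[
\KL\big\{Q^{*L}(\cdot\mid\mathcal B)\,\big\|\,P^{*L}(\cdot\mid\mathcal B)\big\}\le\rho^2L^{2-s}(\ln N)^C+CN^{-4}.
\]
\end{lemma}

\begin{proof}
Subtract the common mean and divide the sums by $\sqrt L$.
Let $p_L,q_L$ be the resulting densities.
We use the classical Edgeworth expansion \citep{br1976}, and give the argument to show that it is uniform in $P$.

Let $\varphi$ and $\Sigma_P$ be the characteristic function and covariance matrix of the centered law $P$.
This law dominates a fixed multiple of the uniform law on a ball of fixed radius.
Hence the eigenvalues of $\Sigma_P$ lie in $[c,C]$, and $|\varphi(t)|\le\exp\{-c\min(\|t\|_2^2,1)\}$.
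Plancherel's identity gives $\int|\varphi|^2\le C$.
It follows that the integral of $|\varphi(t/\sqrt L)|^L$ over $\|t\|_2>\ln N$ is negligible.

On $\|t\|_2\le\ln N$, apply Taylor's theorem to $L\ln\varphi(t/\sqrt L)$ and then to the exponential, retaining powers of $L^{-1/2}$ up to a fixed order $K$.
By the moment bounds, the error is $O\{L^{-(K+1)/2}(\ln N)^{C}\}$.
For $K$ large enough, Fourier inversion yields
\[
\|p_L-\psi_P\|_\infty\le N^{-5},\qquad \psi_P(x)=g_{\Sigma_P}(x)\Big\{1+\sum_{i=1}^KL^{-i/2}\pi_{i,P}(x)\Big\},\qquad\int\psi_P=1 .
\]
Here $g_\Sigma$ is the $N(0,\Sigma)$ density.
The polynomial $\pi_{i,P}$ has degree at most $3i$, and its coefficients are fixed polynomials in the entries of $\Sigma_P^{-1}$ and the cumulants of order at most $i+2$.
The same expansion holds for $Q$.

The cumulants of $P$ and $Q$ agree below order $s$ and differ by $O(\rho)$ at each fixed higher order.
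If $s\ge3$, the Gaussian factors agree, as do the polynomials with $i<s-2$.
If $s=2$, the covariance matrices differ by $O(\rho)$.
On $\|x\|_2\le\ln N$, the expressions in braces are $1+o(1)$.
In both cases, we therefore have on this ball
\[
|\psi_Q/\psi_P-1|\le\rho L^{1-s/2}(\ln N)^C=o(1).
\]

Let $\mathcal B=\{x:\|x\|_2\le\ln N,\ \psi_P(x)\ge N^{-3}\}$.
The integrals of $|\psi_P|$ and $|\psi_Q|$ outside $\mathcal B$ are $O(N^{-3}\ln^3N)$, and $\mathcal B$ has volume $O(\ln^3N)$.
Thus $p_L$ and $q_L$ each give $\mathcal B$ mass at least $1-N^{-2}$.
On $\mathcal B$, both $p_L/\psi_P$ and $q_L/\psi_Q$ are $1+O(N^{-2})$.
The likelihood ratio of the conditional laws is consequently $1+O\{\rho L^{1-s/2}(\ln N)^C+N^{-2}\}$.
Bounding the Kullback--Leibler divergence by the chi-squared divergence, and undoing the standardization, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
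In case (i), choose $s$ with $\phi_s=\phi$. In case (ii), take $s=2$. Set
\[
q=\lfloor N^{\tau_2}\rfloor+1,\qquad k=q+1,\qquad a=\sqrt{(q-1)\ln p/n},\qquad \delta=N^{-\tau_1},\qquad\rho=\delta/a^{s-1}.
\]
Then $a\to0$ and $\delta\le\rho$.
The hypotheses give, respectively,
\begin{equation}\label{budget}
\begin{aligned}
\text{(i)}&\quad n\rho^2+m\rho^2n^{2-s}\asymp N^{\phi_s-2\tau_1}\le N^{\alpha-c},\\
\text{(ii)}&\quad n\rho^2\asymp N^{2\nu-\tau_2-\alpha-2\tau_1}\le N^{\alpha-c}.
\end{aligned}
\end{equation}
In both cases $\rho\le\sqrt{\ln p/n}\le N^{-c}$.
Take $\chi$ from Lemma~\ref{match} if $s\ge2$, and $\chi=0$ if $s=1$.

The function $f(y;\cdot)$ is Lipschitz and $f(y;a\omega_1)\ge c$.
Hence the likelihood ratio of $(\omega,y)$ satisfies
\begin{equation}\label{lr}
|d\mathsf M_1/d\mathsf M_0-1|\le C\rho(1+|\omega_2|),\qquad\text{so that}\qquad\KL(\mathsf M_1\|\mathsf M_0)\le C\rho^2 .
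\end{equation}
Let $P$ and $Q$ be the laws of $Z$ under $\mathsf M_0$ and $\mathsf M_1$.
For either value of $y$, the vector $Z$ is a fixed invertible linear image of $\omega$.
So $P$ and $Q$ have bounded densities, which are bounded below near $(0,0,2/3)$.
By \eqref{lr} and Lemma~\ref{match}, they satisfy the assumptions of Lemma~\ref{edge} when $s\ge2$.

We now embed these models in dimension $p$.
Let $e_l$ be the coordinate vectors and put $v=(e_1+\cdots+e_{q-1})/\sqrt{q-1}$.
For $l\ge q$, let $\Gamma_l$ be the projection onto the orthogonal complement of $v$ and $e_l$.
Set
\[
\X=\omega_1v+\omega_2e_l+\sqrt{\omega_3}\,\Gamma_lw,
\]
where $w\sim N(0,I_p)$ is independent of $(\omega,y)$.
Under $\mathsf M_0$, the law of $(\X,y)$ does not depend on $l$; denote the law of the full sample by $\mathbb P$.
Under $\mathsf M_1$, denote it by $\mathbb Q_l$.

The law $\mathbb Q_l$ follows the generalized linear model with $\be^*=av+\delta e_l$.
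Its nonzero coefficients equal $\sqrt{\ln p/n}$ or $\delta$, so (C2) holds.
The covariate bounds in (C3) hold under $\mathbb P$ with an absolute constant.
They persist under $\mathbb Q_l$, because $1/2\le1+\chi\le3/2$.
Finally $\|\be^*\|_2\to0$, and (C1) and (C4) are immediate.

Next we show that the pilot vanishes.
Under $\mathbb Q_l$, we have $\E(\X\epsilon)=v\E Z_1+e_l\E Z_2$.
Under $\mathsf M_0$, the means of $Z_1$ and $Z_2$ are $O(a)$ and $0$, and by \eqref{lr} they change by $O(\rho)$ under $\mathsf M_1$.
Thus $\|\E(\X\epsilon)\|_\infty\le C\sqrt{\ln p/n}$, where $C$ is absolute because $\rho=o(\sqrt{\ln p/n})$ by \eqref{budget}.
For large $A$, \eqref{sg} and a union bound give $\|\nabla\cL_0(0)\|_\infty<\lambda$ with probability tending to one, uniformly in $l$.
On this event $\tb=0$.
It therefore suffices to consider the set $\widehat S_0$ obtained by applying the rule to gradients evaluated at zero.

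Since $\mathrm{card}(\widehat S_0)\le\sqrt p$, some $l\ge q$ satisfies
\[
\mathbb P(l\in\widehat S_0)\le\sqrt p/(p-q+1)\le2/\sqrt p .
\]
Fix this $l$, and let $V_i=\sum_{j\le n}Z_{ij}\in\mathbb R^3$.
Given all the pairs $(\omega_{ij},y_{ij})$, the message $-n\nabla\cL_i(0)$ is normal with mean $V_{i1}v+V_{i2}e_l$ and covariance $V_{i3}\Gamma_l$.
This conditional law is the same in both models and depends only on $V_i$.
Hence $E=\{l\in\widehat S_0\}$ is the rejection event of a randomized test based on $\mathcal T_1,V_2,\ldots,V_m$.
In case (ii), the same argument shows that the test is based on $\mathcal T_1$ and $V_2+\cdots+V_m$.

Define laws $\mathbb P'$ and $\mathbb Q'$ for these statistics as follows.
\begin{itemize}
\item If $s=1$, leave their laws unchanged. By \eqref{lr}, the divergence is at most $CN\rho^2$.
\item If $s\ge2$ in case (i), condition each $V_i$ on the set given by Lemma~\ref{edge} with $L=n$. The divergence is at most $Cn\rho^2+m\rho^2n^{2-s}(\ln N)^C+o(1)$.
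\item In case (ii), condition the single sum on the set given by Lemma~\ref{edge} with $L=N-n$. The divergence is at most $Cn\rho^2+o(1)$.
\end{itemize}
In each case $\mathbb P'(E)\le2\mathbb P(E)$ and $\mathbb Q_l(E)\le\mathbb Q'(E)+1/N$.
By \eqref{budget}, $\KL(\mathbb Q'\|\mathbb P')=o(\ln p)$.
Data processing for the indicator of $E$ gives $\mathbb Q'(E)\ln\{1/\mathbb P'(E)\}\le\KL(\mathbb Q'\|\mathbb P')+\ln2$.
Therefore
\[
\mathbb Q_l(E)\le\frac{o(\ln p)+\ln2}{\ln(\sqrt p/4)}+\frac1N\to0 .
\]
Since $l\in S^*$ under $\mathbb Q_l$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{counter}]
Here $\nu=0.25\ge0.23$ and $2\tau_1+2\tau_2+\alpha=0.63<1$, so \eqref{old} holds.
The covariates and the true linear predictor are bounded, $b''=1$, and every design column has squared norm $N$.
The matrix $H=n^{-1}\sum_j\X_{1j}\X_{1j}^\top$ has unit diagonal, and its off-diagonal entries are uniformly $O_p(\sqrt{\ln p/n})$.
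Thus $w^\top Hw\ge\|w\|_2^2-o_p(1)\|w\|_1^2$, uniformly in $w$.
As $q=2$ and $k=3$, this verifies the sparse and restricted eigenvalue conditions of \cite{diao2024}.

By \eqref{sg}, $\|\nabla\cL_1(0)\|_\infty\le n^{-1/2}+C\sqrt{\ln p/n}<\lambda$ with probability tending to one, so $\tb=0$.
The objective in \eqref{dvs} is then $\be^\top H\be/2-g^\top\be$, where $g=-\nabla\cL(0)$ and
\[
\|g-\be^*\|_\infty=O_p(\sqrt{\ln p/N})=o_p(1/n).
\]
For $l\ge2$, put $t_l=g_l-H_{l1}g_1$.
By the Schur complement formula, the minimum of the objective over vectors supported on $\{1,l,l'\}$ is
\begin{equation}\label{schur}
-\tfrac12\big[g_1^2+\{1+o_p(1)\}(t_l^2+t_{l'}^2)\big],
\end{equation}
uniformly over distinct $l,l'\ge2$.

Since $n\beta_2^*\to0$, we have $nt_l=-\{1+o_p(1)\}\sqrt nH_{l1}+o_p(1)$, uniformly in $l\ge2$.
The variables $\sqrt nH_{l1}$ are independent standardized sums of signs.
By the normal approximation for moderate deviations of the binomial law, each exceeds $\sqrt{\ln p}$ with probability $p^{-1/2+o(1)}$.
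With probability tending to one, at least two of them with $l\ge3$ exceed $\sqrt{\ln p}$, and none exceeds $C\sqrt{\ln p}$ in absolute value.
On the other hand, $nt_2=O_p(1)$.

Let $l_1,l_2\ge3$ index the two largest values of $|t_l|$.
By \eqref{schur}, with probability tending to one the support $\{1,l_1,l_2\}$ gives a strictly smaller objective than every support $\{1,2,l\}$.
On this event, no minimizer of \eqref{dvs} has support containing $S^*=\{1,2\}$.
\end{proof}

\end{document}
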